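# POSTERIOR MODES, RECURRENCE, AND STOCHASTIC-DOMINANCE ADMISSIBILITY

Claude

*Autonomous unpublished manuscript*

Abstract

Maximum likelihood, the lasso, and the positive-part James-Stein estimator are often inadmissible under mean squared error. We ask whether any rule has stochastically smaller error in every state. In a finite-dimensional model with a continuous, locally dominated likelihood, we show that an almost everywhere unique maximizer of a penalized likelihood is stochastic-dominance (SD) admissible under every norm, provided that the maximized objective is integrable over the sample space. For a normal mean with identity covariance, we obtain two exact characterizations. First, a non-randomized estimator that stays within a bounded distance of the data admits no uniform improvement in the probability of small errors if and only if it is the gradient of a convex function and Brown's diffusion is recurrent. Second, under Euclidean error, a spherically symmetric estimator that does not expand large observations is SD-admissible if and only if its radial profile is almost everywhere non-negative and non-decreasing. In particular, the positive-part James-Stein estimator is SD-admissible.

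## 1. Introduction

Wald (1950) connected admissibility with Bayes decisions. Under squared error, this connection favors posterior means and excludes many estimators in common use. Brown (1971) showed that an admissible estimator of a normal mean must be a generalized posterior mean, and hence analytic. The lasso and the positive-part James-Stein estimator fail this test. Shao and Strawderman (1994) constructed explicit improvements on the latter.

Manski and Tetenov (2023) proposed that a rule be discarded when another yields stochastically smaller loss in every state. They called the surviving rules SD-admissible. In estimation, the concept coincides with the U-admissibility of Hwang (1985) and Brown and Hwang (1989). Simulations led Manski and Tetenov to suggest that the positive-part estimator might stochastically dominate the maximum likelihood estimator (MLE) of a normal mean. The earlier papers rule this out. Brown and Hwang proved that the MLE is SD-admissible in every dimension when the covariance is the identity and error is Euclidean. They also showed that it can be SD-inadmissible with other covariances.

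This work asks whether the usual estimator can be improved. We ask about its competitors. Can the positive-part estimator itself be stochastically dominated? Can the lasso? More generally, does maximizing a penalized likelihood confer any exact protection against dominance?

We know of no earlier answer. The closest general results are those of Chatterjee (2014) and Chen, Guntuboyina, and Zhang (2017), who showed that convex constrained and penalized least squares estimators of a normal mean are mean admissible up to a universal constant factor. A familiar informal argument views a posterior mode as a limit of Bayes rules for shrinking 0-1 losses. Bassett and Deride (2019) showed that this limit can fail. Even when it holds, a limit of Bayes rules need not be admissible.

We find that posterior modes play a role under stochastic dominance much like that of posterior means under squared error. Section 2 associates a measure with each estimator and shows that dominance orders these measures. Section 3 deduces the SD-admissibility of posterior modes under an integrability condition. Normality, convexity, and differentiability are not needed.

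Section 4 gives a counterpart to Brown's theorem for estimators of a normal mean that stay within a bounded distance of the data. It determines exactly when the probability of small errors can be raised in every state. Section 5 returns to the full distribution of Euclidean error. It characterizes SD-admissibility among spherically symmetric estimators that do not expand large observations. The Brown-Hwang theorem for identity covariance is one case of this result.

## 2. General Principles

Section 2.1 states the decision problem. Section 2.2 develops the comparison on which our admissibility proofs rest.

### 2.1. Dominance and the Probability of Small Errors

The state space $S$ is a Borel subset of $\mathbb R^p$ and the action space is $\mathbb R^p$. In state $s$, the data $\psi$ have distribution $Q_s$, with finite density $q_s$ relative to a $\sigma$-finite measure $\nu$. We set $q_d=0$ for $d\notin S$. Rules may be randomized, in which case integrals over the data also average over the randomization. We maintain the following condition.

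*Assumption R*: For each $\psi$, $q_s(\psi)$ is continuous on $S$. For each compact $K\subset S$, $\int\sup_{s\in K}q_s\,d\nu<\infty$.

The assumption holds, for example, for exponential families on the interior of the natural parameter space.

Loss is $\|d-s\|$ for an arbitrary norm. Strictly increasing transformations of loss do not affect what follows. We write $|\cdot|$ for the Euclidean norm and $B(s,r)$ for the closed $\|\cdot\|$-ball. Rule $\delta$ is *SD-inadmissible* if some $\delta'$ satisfies

$$(1)\quad Q_s[\delta'\in B(s,r)]\ \ge\ Q_s[\delta\in B(s,r)]$$

for all $s$ and $r$, with strict inequality somewhere.

Three further terms describe performance at small errors.

- Rule $\delta'$ *matches* $\delta$ if, for each $s$, (1) holds along some sequence of positive radii tending to zero.
- Rule $\delta$ is *rigid* if every rule that matches it equals it almost surely in every state.
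- Rule $\delta'$ *locally dominates* $\delta$ if, for each $s$, there is an $r_s>0$ such that (1) is strict for $0<r<r_s$.

A rigid rule is SD-admissible. It remains so for every loss $\ell_s(\|d-s\|)$ with $\ell_s$ non-decreasing and strictly increasing near zero. A locally dominated rule is SD-inadmissible for one such loss, namely $\min(\|d-s\|,r_s)$.

### 2.2. The Concentration Measure of a Rule

Define the *concentration measure* of $\delta$ by

$$(2)\quad \mu_\delta(A)=\int 1[\delta(\psi)\in A]\;q_{\delta(\psi)}(\psi)\,d\nu(\psi).$$

Its total mass appears in Rissanen (2012), who observed that the MLE maximizes it. For the MLE, the total mass is the integral of Shtarkov (1987). Suzuki, Fukuzawa, and Yamanishi (2024) relate this integral to the density of the estimator at the true state. Our use of (2) requires no such density, which matters for estimators that have atoms.

*Lemma 1*: If $\delta'$ matches $\delta$, then $\mu_{\delta'}(A)\ge\mu_\delta(A)$ for every Borel set $A$. □

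*Proof*: The measure $\mu_\delta$ is carried by $S$ and is a countable sum of finite Borel measures. It is therefore inner regular, and it suffices to consider a compact $K\subset S$.

Let $q^+_\varepsilon(d,\psi)$ and $q^-_\varepsilon(d,\psi)$ be the supremum and infimum of $q_s(\psi)$ over $\{s\in K:\|s-d\|<\varepsilon\}$. Set both to zero if this set is empty. They are measurable because $s$ may be restricted to a countable dense subset of $K$. They are bounded by $\sup_{s\in K}q_s$, and both converge to $1[d\in K]q_d(\psi)$ as $\varepsilon\to0$. Define the finite measure

$$\alpha(A)=\int1[\delta\in A\cap K]\,q^-_\varepsilon(\delta,\psi)\,d\nu .$$

We use the Besicovitch form of the Vitali covering theorem, which holds in every finite-dimensional normed space (Federer, 1969, 2.8.9 and 2.8.18). It states that, if each point of $K$ is the center of arbitrarily small closed balls in a family, then countably many disjoint members of the family cover $\alpha$-almost all of $K$.

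Apply it to the balls $B(s,r)$ with $s\in K$ and $r<\varepsilon$ for which (1) holds. We obtain disjoint balls $B_i$, with centers $s_i$, such that

$$\alpha(K)=\sum_i\alpha(B_i)\le\sum_iQ_{s_i}[\delta\in B_i]\le\sum_iQ_{s_i}[\delta'\in B_i]\le\int q^+_\varepsilon(\delta',\psi)\,d\nu .$$

As $\varepsilon\to0$, dominated convergence takes the first term to $\mu_\delta(K)$ and the last to $\mu_{\delta'}(K)$.

Q. E. D.

## 3. Maximum Penalized Likelihood

### 3.1. Basic Finding

Let $\pi:\mathbb R^p\to[0,\infty)$ be Borel. It need not be integrable. Call $\delta$ a *posterior mode* if, for almost every $\psi$, $\delta(\psi)$ is the unique maximizer of $\pi(d)q_d(\psi)$ over $\mathbb R^p$. Let $M(\psi)$ denote the maximum. Part (b) below adapts the limiting method of Blyth (1951).

*Proposition 2*: A posterior mode $\delta$ is rigid, and hence SD-admissible, under every norm if either of these conditions holds.

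(a) $\int M\,d\nu<\infty$.

(b) There are Borel functions $h_n:\mathbb R^p\to[0,1]$ tending pointwise to one, and functions $e_n\ge0$ with $\int e_n\,d\nu\to0$, such that $h_n(\delta)M$ is integrable and, for almost every $\psi$,

$$(3)\quad h_n(d)\pi(d)q_d(\psi)\le h_n(\delta(\psi))M(\psi)+e_n(\psi)\quad\text{for all }d.\qquad\square$$

*Proof*: Condition (a) is (b) with $h_n=1$ and $e_n=0$. Assume (b) and let $\delta'$ match $\delta$. Integrating $h_n\pi$ against the measures in Lemma 1 gives

$$\int h_n(\delta')\pi(\delta')q_{\delta'}\,d\nu\ge\int h_n(\delta)M\,d\nu .$$

Hence the non-negative function $h_n(\delta)M+e_n-h_n(\delta')\pi(\delta')q_{\delta'}$ has integral at most $\int e_n\,d\nu$. Its lower limit is at least $M-\pi(\delta')q_{\delta'}\ge0$. By Fatou's lemma, $\pi(\delta')q_{\delta'}=M$ almost everywhere. Uniqueness of the maximizer yields $\delta'=\delta$.

Q. E. D.

### 3.2. Applications

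#### 3.2.1. Compact State Spaces

When $S$ is compact and $\pi=1$, condition (a) is part of Assumption R. Thus, an almost everywhere unique MLE on a compact state space is SD-admissible under every norm, at every sample size. This includes least squares estimation of a normal mean over any compact convex set.

#### 3.2.2. Penalized Regression

Let $y\sim N(A\beta,\sigma^2I)$, with $A$ and $\sigma$ known. Let $\delta(y)$ minimize $|y-A\beta|^2/(2\sigma^2)+f(\beta)$, where the penalty satisfies $f(\beta)\ge c|\beta|-C$ for some $c>0$. Take $\pi=e^{-f}$.

Up to an additive constant, the objective is at least $|y-A\beta|+c|\beta|$, which is at least $c'|y|$ for some $c'>0$. Hence $M$ decays exponentially and (a) holds. The estimator is therefore SD-admissible under every norm whenever it is almost everywhere unique.

With fixed positive tuning parameters, this covers ridge regression and the elastic net for every design. It covers the lasso when $A$ has full column rank or has columns in general position (Tibshirani, 2013).

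## 4. A Counterpart to Brown's Theorem

We henceforth observe $X\sim N(\theta,I_p)$, with $\theta\in\mathbb R^p$. Lebesgue measure is normalized so that $\varphi(x)=e^{-|x|^2/2}$ is the standard normal density. The norm in this section is arbitrary, so a linear change of coordinates accommodates any known nonsingular covariance. Section 4.1 states the finding. Sections 4.2 and 4.3 prove it, and Section 4.4 applies it.

### 4.1. Basic Finding

Call a positive continuous function $m$ *recurrent* if there are compactly supported $u_n\in H^1(\mathbb R^p)$ such that

$$(4)\quad 0\le u_n\le1,\qquad u_n\to1\text{ in }L^1_{\rm loc},\qquad\int|\nabla u_n|^2m\,dx\to0 .$$

This is the usual analytic form of recurrence of the diffusion with generator $\Delta+\nabla\log m\cdot\nabla$. A radial $m$ is recurrent exactly when $\int_1^\infty r^{1-p}m(r)^{-1}dr=\infty$.

Brown (1971) proved that an estimator with $\delta(x)-x$ bounded is admissible under squared error if and only if $\delta=x+\nabla\log m$ almost everywhere, where $m$ is recurrent and is the convolution of $\varphi$ with a measure. In our result, convexity of $\log m+|x|^2/2$ replaces the convolution requirement.

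*Proposition 3*: Let $\delta$ be non-randomized, with $|\delta(x)-x|\le b$ for all $x$ and some $b\ge1$. Under any norm, these statements are equivalent.

(a) $\delta=\nabla\Phi$ almost everywhere for a convex $\Phi:\mathbb R^p\to\mathbb R$, and $m(x)=\exp[\Phi(x)-|x|^2/2]$ is recurrent.

(b) $\delta$ is rigid.

(c) No rule locally dominates $\delta$. □

The definitions show that (b) implies (c). Two observations prepare for the other implications.

First, the gradient of any finite convex $\Phi$ is a posterior mode. Let $\Phi^*$ be the convex conjugate and set $\pi(d)=\exp[|d|^2/2-\Phi^*(d)]$. Then

$$(5)\quad \pi(d)\varphi(x-d)=m(x)e^{-D(x,d)},\qquad D(x,d)=\Phi(x)+\Phi^*(d)-x\cdot d\ge0 .$$

Where $\Phi$ is differentiable, $D$ vanishes only at $d=\nabla\Phi(x)$. Thus $M=m$.

Second, if $\delta=\nabla\Phi$ satisfies the bound in the proposition, then $\nabla\log m=\delta-x$ almost everywhere. Hence $\log m$ is $b$-Lipschitz.

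Fix a smooth $\zeta$ supported in the Euclidean unit ball with $\int\zeta^2=1$, and put $\eta=\zeta^2$. Unless stated otherwise, constants $C$ in this section depend only on $p$, $b$, and $\zeta$.

### 4.2. Recurrent Posterior Modes Are Rigid

*Proof that (a) implies (b)*: Take $u=u_n$ from (4). Put $v=u*\eta$ and $h=v^2$. These functions $h$ tend pointwise to one. Each has compact support, so $h(\delta)m$ is integrable. Also,

$$(6)\quad|\nabla v(y)|^2\le C\int_{|w-y|\le1}|\nabla u(w)|^2dw .$$

By (5) and Proposition 2(b), it suffices to bound

$$G(x,d)=h(d)e^{-D(x,d)}-h(\delta(x)),$$

uniformly in $d$, by a non-negative function of $x$ whose integral against $m$ is at most $C\int|\nabla u|^2m$.

Consider $x$ with $\delta(x)=\nabla\Phi(x)$. Put $z=d-\delta(x)$ and $E(x,w)=\Phi(x+w)-\Phi(x)-w\cdot\delta(x)$. The definition of $\Phi^*$ and the Lipschitz bound on $\log m$ give, for all $w$,

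$$(7)\quad D(x,d)\ge w\cdot z-E(x,w),\qquad0\le E(x,w)\le|w|^2/2+2b|w| .$$

*Distant actions.* Let $|z|\ge4b$. Optimizing over $w$ in (7) gives $D\ge(|z|-2b)^2/2\ge|z|^2/8$. For $0<\kappa<1$ and real $a,a'$, we have $\kappa a'^2-a^2\le(a'-a)^2\kappa/(1-\kappa)$. Apply this with $\kappa=e^{-|z|^2/8}$, and use (6) along the segment from $\delta(x)$ to $d$. We obtain

$$G(x,d)\le C|z|^2e^{-|z|^2/8}\int_{|w-x|\le2|z|}|\nabla u(w)|^2dw\le C\int e^{-|w-x|^2/64}|\nabla u(w)|^2dw .$$

The last expression has the required integral because $m(x)\le m(w)e^{b|x-w|}$.

*Nearby actions.* Let $|z|<4b$. For $0\le\varepsilon\le1$, put $t=\varepsilon\sqrt p$. With $\mathbf e_i$ the coordinate vectors, define

$$E_\varepsilon(x)=\sum_{i=1}^p[\Phi(x+t\mathbf e_i)+\Phi(x-t\mathbf e_i)-2\Phi(x)] .$$

The ball $|w|\le\varepsilon$ lies in the convex hull of the points $\pm t\mathbf e_i$, and $E(x,\cdot)$ is convex and non-negative. Hence, for every unit cube $I$ aligned with the axes,

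$$(8)\quad\varepsilon|z|-D(x,d)\le E_\varepsilon(x)\le C,\qquad\int_IE_\varepsilon\,dx\le C\varepsilon^2 .$$

The first two inequalities follow from (7). For the third, let $f$ be the restriction of $\Phi$ to a line parallel to an axis. The integral of its second difference over $[y,y+1]$ is

$$\int_0^t\Big(\int_{y+1-\tau}^{y+1+\tau}f'-\int_{y-\tau}^{y+\tau}f'\Big)d\tau .$$

This is at most $t^2$ times the oscillation of $f'$ on $[y-t,y+1+t]$, and that oscillation is at most $1+2t+2b$.

Now tile $\mathbb R^p$ by unit cubes. Let $I^*$ be the closed $5b$-neighborhood of a cube $I$. It is convex, has diameter $\Lambda=\sqrt p+10b$, and contains $d$ and $\delta(x)$ when $x\in I$. Let $a$ and $\gamma$ be the maxima of $v$ and $|\nabla v|$ on $I^*$.

If $a\le4\Lambda\gamma$, then $G\le a^2\le C\gamma^2$. Otherwise $v\ge a/2$ on $I^*$, so $\log h$ is Lipschitz there with constant $\varepsilon=4\gamma/a\le1$. Then (8) gives

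$$G(x,d)\le a^2\big(e^{E_\varepsilon(x)}-1\big)\le Ca^2E_\varepsilon(x).$$

In both cases, the bound integrates over $I$ to at most $C\gamma^2$. By (6), $\gamma^2$ is at most $C$ times the integral of $|\nabla u|^2$ over the unit neighborhood of $I^*$. These neighborhoods have bounded overlap, and $m$ varies by a bounded factor on each. Summing over cubes gives the required bound.

Q. E. D.

### 4.3. All Other Rules Are Locally Dominated

A *partial rule* is a randomized rule that may abstain. Its concentration measure is given by (2), with abstentions contributing zero. The next lemma shows that any data left unused can be turned into a gain in every state.

*Lemma 4*: Let $\delta$ satisfy the hypothesis of Proposition 3. Suppose that a partial rule $\delta^\circ$ reports only actions within a bounded distance of $x$, abstains with positive probability, and has $\mu_{\delta^\circ}\ge\mu_\delta$. Then $\delta$ is locally dominated. □

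*Proof*: Fix $\theta$ and let $B=B(\theta,r)$ with $r\le1$. Constants here may depend on anything except $r$. When $\delta$ or $\delta^\circ$ reports $d\in B$, the data lie in a fixed bounded set. There $\varphi(x-\theta)/\varphi(x-d)$ lies between $e^{-Cr}$ and $e^{Cr}$. Hence

$$Q_\theta[\delta^\circ\in B]\ge e^{-Cr}\mu_{\delta^\circ}(B)\ge e^{-Cr}\mu_\delta(B)\ge e^{-2Cr}Q_\theta[\delta\in B].$$

Complete $\delta^\circ$ as follows. Upon abstention, draw an independent $Z\sim N(0,I_p)$ and report $\delta(Z)$ or $Z$ with equal probabilities. This adds a fixed positive multiple of $Q_0[\delta\in B]+Q_0[X\in B]$ to the probability of $B$.

The likelihood ratio of $Q_\theta$ to $Q_0$ is bounded on bounded sets, and $Q_0[X\in B]>0$. So the addition strictly exceeds $c\,Q_\theta[\delta\in B]$ for a constant $c>0$. For small $r$, $e^{-2Cr}+c\ge1$.

Q. E. D.

*Proof that (c) implies (a)*: We construct such a partial rule in each of the two ways that (a) can fail.

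*Case 1: $\delta$ is not almost everywhere the gradient of a convex function.* Let $\Gamma$ be the support of the image of Lebesgue measure under $x\mapsto(x,\delta(x))$. It contains $(x,\delta(x))$ for almost every $x$.

A cyclically monotone set lies in the subdifferential of a proper convex function (Rockafellar, 1970, Theorem 24.8). If $\Gamma$ were cyclically monotone, that function would be finite almost everywhere, hence everywhere, and would have gradient $\delta$ almost everywhere. So there are $(x_i,d_i)\in\Gamma$, indexed cyclically, with $\sum x_i\cdot d_{i+1}>\sum x_i\cdot d_i$.

Equivalently, the ratios $\varphi(x_i-d_{i+1})/\varphi(x_{i+1}-d_{i+1})$ have product greater than one. We can therefore choose $c_i>0$ with $c_i\varphi(x_i-d_{i+1})>c_{i+1}\varphi(x_{i+1}-d_{i+1})$ for all $i$.

The sets $A_i=\{x:|x-x_i|+|\delta(x)-d_i|<\tau\}$ have positive measure. For small $\tau$ and some $\lambda\in(0,1)$,

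$$(9)\quad\lambda c_i\varphi(x-\delta(y))\ge c_{i+1}\varphi(y-\delta(y))\qquad\text{for }x\in A_i,\ y\in A_{i+1}.$$

Let $f_i$ be the uniform density on $A_i$. Rescale the $c_i$ by a common factor so that $\sum c_if_i\le1$.

Given $x$, with probability $\lambda c_if_i(x)$, draw $Y$ from $f_{i+1}$ and report $\delta(Y)$. With probability $(1-\lambda)\sum c_if_i(x)$, abstain. Otherwise report $\delta(x)$. The resulting $\mu_{\delta^\circ}(A)$ equals $\mu_\delta(A)$ plus

$$\sum_i\iint1[\delta(y)\in A]\,\{\lambda c_i\varphi(x-\delta(y))-c_{i+1}\varphi(y-\delta(y))\}\,f_i(x)f_{i+1}(y)\,dx\,dy .$$

This sum is non-negative by (9), so Lemma 4 applies.

*Case 2: $\delta=\nabla\Phi$ with $\Phi$ convex, but $m$ is not recurrent.* As in Brown's work, the improvement comes from a superharmonic function. Let $U$ be the Euclidean unit ball. Let $w_n$ minimize

$$\int|\nabla w|^2m+\int_U(1-w)^2m$$

over $H^1_0(\{|x|<n\})$, and extend it by zero. Truncation shows that $0\le w_n\le1$. Testing the Euler equation with $w_n$ gives $\int|\nabla w_n|^2m=\int_Uw_n(1-w_n)m$.

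A subsequence thus converges, weakly in $H^1_{\rm loc}$ and strongly in $L^2_{\rm loc}$, to a function $0\le w\le1$ that weakly solves

$$-\operatorname{div}(m\nabla w)=1_U(1-w)m .$$

If $w$ were constant, this equation would force $w=1$, and the subsequence would satisfy (4). So $w$ is not constant.

Put $F_0=-m\nabla w/(1+w)$. Testing the equation with $\xi/(1+w)$, for smooth compactly supported $\xi\ge0$, shows that $\operatorname{div}F_0\ge|F_0|^2/m$ in the sense of distributions. Let $F=F_0*\eta$ and $H=|F_0|^2*\eta$. Write $F'$ for the Jacobian matrix. The Lipschitz bound on $\log m$, the Cauchy-Schwarz inequality, and $\nabla\eta=2\zeta\nabla\zeta$ give

$$\operatorname{div}F\ge e^{-b}H/m,\qquad|F|^2+|F'|^2\le CH .$$

Define $V=F/m$, which is locally Lipschitz, and $g=(\operatorname{div}F)/m$. Almost everywhere, $g=\operatorname{div}V+V\cdot(\delta-x)$, and therefore

$$(10)\quad|V|^2+|V'|^2\le Cg,\qquad g\le C(|V|+|V'|).$$

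It follows that $V$ and $V'$ are bounded. Moreover, $g>0$ on a nonempty open set because $F_0\ne0$.

For small $\varepsilon>0$, $T(y)=y+\varepsilon V(y)$ is a bi-Lipschitz bijection of $\mathbb R^p$. Set

$$J(y)=\varphi(T(y)-\delta(y))\det T'(y)\,/\,\varphi(y-\delta(y)).$$

By (10), for small $\varepsilon$ and almost every $y$,

$$\log J=\varepsilon V\cdot(\delta-y)-\tfrac12\varepsilon^2|V|^2+\log\det(I+\varepsilon V')\ge\varepsilon g-C\varepsilon^2g\ge\varepsilon g/2 .$$

Given $x=T(y)$, report $\delta(y)$ with probability $1/J(y)$ and abstain otherwise. A change of variables shows that this partial rule has concentration measure exactly $\mu_\delta$. It abstains with positive probability, and its reports lie within a bounded distance of $x$. Lemma 4 again applies.

Q. E. D.

### 4.4. Applications

For $a>0$, the positive-part estimator is $\delta_a(x)=(1-a/|x|^2)_+\,x$. It satisfies $|\delta_a(x)-x|\le\sqrt a$ and is the gradient of the convex function $\int_0^{|x|}(r-a/r)_+\,dr$. Its $m$ is proportional to $|x|^{-a}$ for large $|x|$. Thus $\delta_a$ is rigid if and only if $a\ge p-2$. For $p\ge3$, the usual choice $a=p-2$ is the least shrinkage that achieves rigidity, and it is SD-admissible under every norm.

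Next, let $\delta(x)$ minimize $|x-d|^2/2+f(d)$ for a bounded penalty $f$, as with hard thresholding or SCAD. Then $\delta-x$ is bounded, and $\delta$ is a subgradient of $\Phi(x)=\sup_d[x\cdot d-|d|^2/2-f(d)]$. The corresponding $m$ lies between two positive constants. Such estimators are rigid if and only if $p\le2$, whereas the lasso is rigid in every dimension.

Finally, if $m$ is a convolution of $\varphi$, then $\log m+|x|^2/2$ is a log Laplace transform and so is convex. By Brown's theorem, every estimator with $\delta-x$ bounded that is admissible under squared error is SD-admissible under every norm.

## 5. Spherically Symmetric Estimators under Euclidean Error

A locally dominated rule may still be SD-admissible, because gains at small errors can entail losses at large ones. We now take the norm to be Euclidean and account for both.

*Proposition 5*: Let $\delta(x)=\rho(|x|)\,x/|x|$, where $\rho:(0,\infty)\to\mathbb R$ is Borel and $\rho(r)\le r$ for all sufficiently large $r$. In every dimension, $\delta$ is SD-admissible among all rules if and only if $\rho$ coincides almost everywhere with a non-negative, non-decreasing function. □

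The necessity argument is a rearrangement along lines through the origin. It is in the spirit of Brown, Cohen, and Strawderman (1976) and of Proposition 7 of Manski and Tetenov (2023). The sufficiency argument combines Lemma 1 with a study of distant states, a device used in testing by Birnbaum (1955) and Stein (1956).

*Proof of necessity*: Extend $\rho$ to an odd function. Write $x=ru$, with $r\in\mathbb R$ and $u$ in a fixed unit hemisphere. Then $\delta(x)=\rho(r)u$. The density of $(r,u)$ is proportional to $g(r)e^{rt}$, where $g(r)=|r|^{p-1}e^{-r^2/2}$ and $t=\theta\cdot u$.

If the condition fails, the odd extension is not almost everywhere equal to a non-decreasing function. The support of the image of Lebesgue measure under $r\mapsto(r,\rho(r))$ then contains two oppositely ordered points. Their neighborhoods yield sets $A_1,A_2$ of positive measure such that

$$r_1<r_2\quad\text{and}\quad\rho(r_1)>\rho(r_2)\qquad\text{for all }r_1\in A_1,\ r_2\in A_2 .$$

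We may take $r$, $1/r$, and $\rho(r)$ to be bounded on both sets. Put $c=[\rho(r_1)+\rho(r_2)]/2$.

Define $\delta'$ as follows. If $r=r_1\in A_1$, draw $r_2\in A_2$ from the sub-probability density $\varepsilon e^{-r_1c}/g(r_1)$ and report $\rho(r_2)u$. If $r=r_2\in A_2$, do the same with the indices interchanged. With all remaining probability, report $\delta$. This defines a rule when $\varepsilon>0$ is small.

For bounded non-decreasing $f$, the difference $E_\theta f(|\delta'-\theta|)-E_\theta f(|\delta-\theta|)$ is a positive multiple of

$$\int\!\!\int_{A_1}\!\int_{A_2}\big[e^{r_1(t-c)}-e^{r_2(t-c)}\big]\big[f(|\rho(r_2)u-\theta|)-f(|\rho(r_1)u-\theta|)\big]\,dr_2\,dr_1\,du .$$

Observe that

$$|\rho(r_2)u-\theta|^2-|\rho(r_1)u-\theta|^2=2[\rho(r_1)-\rho(r_2)](t-c).$$

The two brackets thus have opposite signs, and the integral is non-positive. It is negative when $f$ is strictly increasing and $|\theta|$ is large. Hence $\delta$ is SD-inadmissible.

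*Proof of sufficiency*: Take $\rho$ to be non-negative, non-decreasing, and left-continuous. Then $\Phi(x)=\int_0^{|x|}\rho$ is convex, $\delta=\nabla\Phi$ almost everywhere, and (5) holds. The radial derivative of $\log m$ is $\rho(r)-r$. So $m$ is eventually non-increasing and is bounded. Setting $x=d$ in (5) shows that $\pi\le m$ is bounded as well.

*Case 1: $\liminf\rho(r)/r<1$.* Choose $\kappa\in(0,1)$ and $r_n\to\infty$ with $\rho(r_n)\le\kappa r_n$. Integrating $\rho(r)-r\le\kappa r_n-r$ over $[\kappa r_n,r_n]$ shows that, for large $n$,

$$m(x)\le C\exp[-(1-\kappa)^2r_n^2/2]\qquad\text{for }|x|\ge r_n .$$

Take $h_n(d)=1[|d|\le r_n]$. Inequality (3) holds with $e_n=0$ on $|x|\le r_n$, with $e_n=m$ on $r_n<|x|\le2r_n$, and with $e_n=C\varphi(x/2)$ elsewhere. The bound $C\varphi(x/2)$ also shows that $h_n(\delta)m$ is integrable. Since $\int e_n\to0$, Proposition 2 shows that $\delta$ is rigid.

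*Case 2: $\rho(r)/r\to1$.* This ratio is lower semicontinuous and eventually at most one. It therefore attains its infimum on every sufficiently remote closed half-line. So there are arbitrarily large $r_0$ with

$$(11)\quad0<\kappa\equiv\rho(r_0)/r_0\le\rho(r)/r\le1\qquad\text{for all }r\ge r_0 .$$

Let $\delta'$ satisfy (1) for all states and radii. Fix a unit vector $u$ and a number $r>r_0$. Let $\theta=tu$ with $t>r$. If $|x-\theta|\le t-r$, then $|x|\ge r$, so $\delta(x)=\lambda x$ with $\lambda\in[\kappa,1]$. Consequently,

$$|\delta(x)-\theta|\le\lambda|x-\theta|+(1-\lambda)t\le t-\kappa r .$$

By (1) and the chi-square tail bound, for large $t$,

$$(12)\quad Q_\theta[\,|\delta'-\theta|>t-\kappa r\,]\le Q_0[\,|X|>t-r\,]\le Ct^pe^{tr-t^2/2}.$$

For $\tau>0$, let $A$ be the event that $u\cdot X>r+\tau$ and $u\cdot\delta'<\kappa r$. On $A$, we have $|\delta'-\theta|>t-\kappa r$. The normal likelihood ratio gives $Q_\theta(A)\ge e^{t(r+\tau)-t^2/2}Q_0(A)$. Comparing this with (12) as $t\to\infty$ shows that $Q_0(A)=0$.

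Let $u$, $r$, and $\tau$ range over countable dense sets. We find that, almost surely,

$$(13)\quad|\delta'|\ge\kappa|X|>\rho(r_0)\qquad\text{when }|X|>r_0 .$$

Let $K=\{d:|d|\le\rho(r_0)\}$. By (13), $\delta'$ takes values in $K$ only when $|x|\le r_0$. Rule $\delta$ takes values in $K$ whenever $|x|\le r_0$. Lemma 1 now gives

$$\int_{|x|\le r_0}\pi(\delta')\varphi(x-\delta')\,dx\ge\int_K\pi\,d\mu_{\delta'}\ge\int_K\pi\,d\mu_\delta\ge\int_{|x|\le r_0}m\,dx .$$

By (5), $\delta'=\delta$ almost surely on $|x|\le r_0$. As $r_0$ is arbitrarily large, the two rules agree almost surely.

Q. E. D.

*Remark*: Proposition 5 classifies the three estimators compared by Manski and Tetenov. The MLE is SD-admissible, as Brown and Hwang found. The James-Stein estimator is not, because its profile is negative near zero. The positive-part estimator $\delta_a$ is SD-admissible for every $a>0$ and every $p$, as is the pretest estimator $x\cdot1[|x|>c]$. When $0<a<p-2$, some rule improves the probability of small errors over $\delta_a$ in every state, but every such rule does worse at some larger radius in some state.

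*Remark*: Failure of recurrence in Proposition 3 implies SD-inadmissibility for a truncated loss. Proposition 5 shows that it need not do so for the untruncated loss. We do not characterize SD-admissibility for the untruncated loss outside the spherically symmetric class considered here.
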